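\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{formalthm}{Theorem \ref{thm}}
\newtheorem*{formalprop}{Proposition \ref{prop}}

\title{Exploding gradients limit depth - a proof by geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Philipp, Song and Carbonell says that, under certain conditions, an MLP whose gradients explode with rate $r$ needs on the order of at least $r^{\lambda/4}$ updates to attain effective depth $\lambda$. Their proof counts integer partitions and ends with a three-case analysis of an auxiliary function, part of which is numerical. We prove the theorem in a few lines by summing geometric series, using only that \emph{the $j$'th smallest member of a set of positive integers is at least $j$}. The same lines raise the exponent from $\lambda/4$ to $\lambda/2$, which is the best that the conditions allow.
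\end{abstract}

\section{Introduction}

A network may have many layers even though only small groups of them adapt to one another in training. \citet{veit} observed this for ResNets, and the size of those groups is known as the `effective depth'. \citet{psc} carried the concept over to multi-layer perceptrons (MLPs). Their main result, theorem 1 of that paper, states that under exploding gradients the training time is exponential in the effective depth attained, however many layers are available.

\paragraph{The difficulty} The theorem comes down to bounding a sum over sets of layers. The original argument groups the sets by size and by the total of their indices, bounds the number of sets in each group, and estimates the series $\sum_n n^ir^{-n}$. This leaves an inequality in two variables, which is treated in three cases with the help of differentiation and twenty numerical evaluations. Is any of this needed?

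\paragraph{The remedy} It is not. The sum is awkward only because the indices $n_1<\dots<n_k$ constrain each other. If we retain just the constraints $n_j\ge j$, it factors into geometric series, and nothing has to be counted.

\medskip
This paper contributes three things.
\begin{enumerate}
\item We give a short, self-contained proof of the theorem for its whole range of parameters, with no partition counts, case distinctions or numerical checks (section \ref{analysis}; in full in section \ref{thmproof}).
\item At no extra cost, we replace $r^{\lambda/4}$ by $r^{\lambda/2}$ and improve the leading constant.
\item Separately from the proof, we show by example that the new exponent is optimal under the same conditions (section \ref{limits}).
\end{enumerate}
Section \ref{related} credits earlier work and section \ref{conclusion} concludes. The main text gives informal statements, and the appendix gives exact statements with complete proofs.

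\section{The impact of exploding gradients - depth takes exponential time}

\subsection{Notation and terminology}\label{notation}

Let $f$ be the scalar error of an MLP built from bias-free linear layers and differentiable unparametrized layers. Number the linear layers $n=1,\dots,\mathcal N$, starting at the one nearest the error. Write the $n$'th weight matrix as $i_n+\theta_n$. The `initial matrix' $i_n\ne0$ is fixed, while the `residual matrix' $\theta_n$ is trained. (\citet{psc} call them $i_{l_n}$ and $r_{l_n}(\theta_{l_n})$.) The norm $\|\cdot\|$ is the Euclidean norm of the entries.

Training consists of $T$ updates,
\[
\theta_n^{(0)}=0,\qquad \theta_n^{(t)}=\theta_n^{(t-1)}+\Delta\theta_n^{(t)}\quad(1\le t\le T).
\]
Update $t$ uses an input and label $(X^{(t)},Y^{(t)})$. We write $g_n^{(t)}$ for the gradient of $f$ with respect to $\theta_n$ at $(\theta^{(t-1)},X^{(t)},Y^{(t)})$. The training algorithm is a fixed function $alg$ that turns gradients into updates.

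\subsection{Background: Effective depth}\label{background}

On its way to linear layer $N$, backpropagation passes through the factors $i_n+\theta_n$ with $n<N$. Expanding these factors splits $g_N^{(t)}$ into one term for each set $\phi\subseteq\{1,\dots,N-1\}$, where $\phi$ lists the layers at which the residual matrix was picked. Fix an integer $\lambda\ge1$, let
\[
\Phi_{N-1}^\lambda=\{\phi\subseteq\{1,\dots,N-1\}:|\phi|\ge\lambda\},
\]
and let $res_N^{(t)}$ be the sum of the terms with $\phi\in\Phi^\lambda_{N-1}$. These terms are called `$\lambda$-residual'. Their effect on a single update, and their accumulated relative effect, are
\[
e_N^{(t)}=alg\big(g_N^{(t)}\big)-alg\big(g_N^{(t)}-res_N^{(t)}\big),
\qquad
C_N=\frac{1}{\|i_N\|}\Big\|\sum_{t=1}^Te_N^{(t)}\Big\|.
\]
$C_N$ is the first-order relative `$\lambda$-contribution', and it is exactly the quantity bounded in the original theorem. If every $C_N$ is at most a small threshold $h$, one regards the effective depth as being at most $\lambda$.

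\subsection{Theoretical analysis}\label{analysis}

Gradient explosion with rate $r$ and intercept $c$ enters through the condition that each update to layer $n$ has relative size at most $1/(cr^n)$. A further condition, with a constant $c'$, bounds the effect of the $\lambda$-residual terms by products of the relative sizes of the residual matrices.

\begin{theorem}\label{thm}
Under the conditions of \citet{psc}, no $C_N$ exceeds the threshold $h\le1$ during the first $\frac{ch^{1/\lambda}}{2c'}(r-1)r^{\lambda/2}$ updates. This period contains the one in their theorem. (Exact statement and proof: section \ref{thmproof}.)
\end{theorem}

The mechanism is as follows. In $T$ updates, layer $n$ moves by a relative amount of at most $a_n=T/(cr^n)$. Each $\lambda$-residual term involves $k>\lambda$ distinct layers, counting the layer being updated, and is charged the product of their $a_n$. The $j$'th of these layers has index at least $j$. Hence all terms involving $k$ layers are together charged at most
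\[
(a_1+a_2+\cdots)(a_2+a_3+\cdots)\cdots(a_k+a_{k+1}+\cdots)
=\Big(\frac{T}{c(r-1)r^{(k-1)/2}}\Big)^k,
\]
which is small until $T$ is of order $r^{\lambda/2}$.

\subsection{The limits of the conditions}\label{limits}

Could a more elaborate argument give a larger exponent? Not without further assumptions.

\begin{proposition}\label{prop}
There are a network and an update rule that meet the same conditions and for which some $C_N$ exceeds $1$ after about $2cr^{\lambda/2+1}$ updates. (Exact statement and proof: section \ref{propproof}.)
\end{proposition}

\section{Related work}\label{related}

The closest work is \citet{psc}, whose proof is the only earlier one we know of. The setting and the conditions are theirs. So is the opening use of the triangle inequality, which we carry out again in \eqref{reduce}. They also use the distinctness of the indices, through the fact that $i$ distinct positive integers total at least $i(i+1)/2$. We apply distinctness to each index separately, which is what makes the sum factor.

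This also avoids a faulty step. The original derivation replaces $\sum_{n\ge1}n^ir^{-n}$ by the supposed upper bound $i^i(\ln r)^{-i}$. At $i=1$ and $r=2$, the former is $2$ and the latter is $1/\ln2<2$. Theorem \ref{thm} shows that the original statement is nevertheless correct, constants included.

Our device is classical in the theory of partitions. Subtracting the staircase $(1,\dots,k)$ from $(n_1,\dots,n_k)$ is the standard route to Euler's identity
\[
\sum_{1\le n_1<\dots<n_k}z^{n_1+\dots+n_k}=\frac{z^{k(k+1)/2}}{(1-z)(1-z^2)\cdots(1-z^k)}\qquad(|z|<1);
\]
see \citet{andrews}. Inequality \eqref{factor} below is the cruder version in which each factor of the denominator is replaced by $1-z$. It can be seen directly, so we do not use the identity. We claim only the application as new.

The expansion of a gradient into paths is due to \citet{veit}, and \citet{dherin} study a related expansion of the function a ResNet computes. \citet{shamir} proves a different exponential lower bound on training time. It concerns the convergence of gradient descent in linear networks of width one, rather than effective depth.

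\section{Conclusion}\label{conclusion}

\paragraph{Summary} The theorem that exploding gradients limit depth follows from the triangle inequality and the formula for a geometric series (section \ref{analysis}). The resulting exponent cannot be improved (section \ref{limits}).

\paragraph{Implications}
\begin{itemize}
\item \textbf{Effective depth is at most logarithmic in training time.} For $0<h\le1$ we have $h^{1/\lambda}\ge h$, so the time limit of theorem \ref{thm} is met whenever $\lambda\ge2\log_r\frac{2c'T}{ch(r-1)}$. The number of layers plays no part.
\item \textbf{Further progress has to come from the conditions.} We have taken them over unchanged and make no new claim about when they hold in practice.
\end{itemize}

\appendix

\section{Theorems and proofs}

\subsection{Theorem \ref{thm} - depth takes exponential time}\label{thmproof}

\begin{formalthm}
In the setting of sections \ref{notation} and \ref{background}, let $r>1$, $c>0$, $c'\ge1$ and $0\le h\le1$. Assume, for all linear layers $n,N$ and all $1\le t\le T$:
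\begin{enumerate}
\item $\Delta\theta_n^{(t)}=alg(g_n^{(t)})$.
\item $\displaystyle\frac{\|\Delta\theta_n^{(t)}\|}{\|i_n\|}\le\frac1{cr^n}$.
\item $\displaystyle\|e_N^{(t)}\|\le c'\,\|alg(g_N^{(t)})\|\sum_{\phi\in\Phi_{N-1}^\lambda}\prod_{n\in\phi}\frac{\|\theta_n^{(t-1)}\|}{\|i_n\|}$.
\item $\displaystyle T\le\frac{ch^{1/\lambda}}{2c'}(r-1)\,r^{\lambda/2}$.
\end{enumerate}
Then $C_N\le h$ for all $N$. The same holds if condition 4 is replaced by the original condition of \citet{psc},
\begin{equation}\label{old}
T\le\frac{ch^{1/\lambda}}{32rc'}(\ln r)^3\,r^{\lambda/4}.\tag{$*$}
\end{equation}
\end{formalthm}

\begin{proof}
Put $a_n=T/(cr^n)$ for every integer $n\ge1$. By condition 2 and $\theta_n^{(0)}=0$, we have $\|\theta_n^{(t-1)}\|\le\sum_{s=1}^T\|\Delta\theta_n^{(s)}\|\le a_n\|i_n\|$. Summing condition 3 over $t$ and using condition 1 therefore gives
\begin{equation}\label{reduce}
C_N\;\le\;c'a_N\sum_{\phi\in\Phi_{N-1}^\lambda}\prod_{n\in\phi}a_n
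\;\le\;c'\sum_{k>\lambda}\ \sum_{1\le n_1<\dots<n_k}a_{n_1}\cdots a_{n_k},
\end{equation}
because the sets $\phi\cup\{N\}$ are distinct and have more than $\lambda$ elements.

Let $q=T/\big(c(r-1)r^{\lambda/2}\big)$. Every tuple in \eqref{reduce} has $n_j\ge j$ for all $j$, so for $k>\lambda$,
\begin{equation}\label{factor}
\sum_{1\le n_1<\dots<n_k}a_{n_1}\cdots a_{n_k}
\le\prod_{j=1}^k\sum_{n\ge j}a_n
=\prod_{j=1}^k\frac{T}{c(r-1)r^{j-1}}
=\Big(\frac{T}{c(r-1)r^{(k-1)/2}}\Big)^k\le q^k.
\end{equation}
Condition 4 says that $q\le h^{1/\lambda}/(2c')$, which is at most $\frac12$. Hence
\[
C_N\le c'\,\frac{q^{\lambda+1}}{1-q}\le c'q^\lambda\le\frac{c'h}{(2c')^\lambda}\le h.
\]

Finally, \eqref{old} implies condition 4, since $r^{\lambda/4}\le r^{\lambda/2}$, and since $\ln r\le r-1$ and $\ln r=2\ln\sqrt r\le2\sqrt r$ give $(\ln r)^3/(32r)\le(r-1)/8$.
\end{proof}

Conditions 1 to 3 and the conclusion are those of the formal statement of theorem 1 in \citet{psc}. We have only shortened the notation and cleared the denominator $\|alg(g_N^{(t)})\|$ in condition 3. The last sentence of our statement is thus their theorem in full. As in their statement, both values of $alg$ in $e_N^{(t)}$ are evaluated along the actual training trajectory, which is why $C_N$ is called first-order.

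\section{Propositions and proofs}

\subsection{Proposition \ref{prop}}\label{propproof}

\begin{formalprop}
Given $r>1$, $c>0$, $c'\ge1$ and integers $\lambda\ge1$ and $T\ge1+2cr^{\lambda/2+1}$, there are an MLP, query points and a function $alg$ such that conditions 1 to 3 hold and $C_{\lambda+1}>1$.
\end{formalprop}

\begin{proof}
Take $N=\lambda+1$ linear layers of width one, with $i_n=r^n$ and $f=YX\prod_{n=1}^N(i_n+\theta_n)$. Use labels $Y^{(t)}=1$ and inputs $X^{(t)}>0$. We will choose $alg$ so that $\theta_n^{(t)}=t/c$ for all $n$. Along this trajectory,
\[
g_n^{(t)}=X^{(t)}\prod_{m\ne n}\Big(r^m+\frac{t-1}c\Big),
\qquad
res_N^{(t)}=X^{(t)}\Big(\frac{t-1}c\Big)^\lambda.
\]
For $t\ge2$, the number $\tilde g^{(t)}=g_N^{(t)}-res_N^{(t)}$ thus satisfies $0<\tilde g^{(t)}<g_n^{(t)}$ for all $n$. Choose the $X^{(t)}$ in turn, so large that $\tilde g^{(t)}$ exceeds all gradients from earlier steps. Then $\tilde g^{(2)},\dots,\tilde g^{(T)}$ differ from each other and from every $g_n^{(s)}$, and we may define
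\[
alg(\tilde g^{(t)})=\frac1c\Big(1-c'\prod_{n=1}^\lambda\frac{t-1}{cr^n}\Big)\quad(2\le t\le T),
\qquad alg=\frac1c\ \text{ elsewhere}.
\]
Every update equals $1/c$, so the trajectory is the intended one and conditions 1 and 2 hold. In condition 3, both sides vanish at $t=1$ and at layers $1,\dots,\lambda$. At layer $N$ with $t\ge2$, the two sides are equal by construction. Using $\sum_{s=0}^{T-1}s^\lambda\ge\int_0^{T-1}s^\lambda\,ds$, we obtain
\[
C_N=\frac{c'\sum_{s=0}^{T-1}s^\lambda}{c^{\lambda+1}r^{(\lambda+1)(\lambda+2)/2}}
\ge\frac1{\lambda+1}\Big(\frac{T-1}{cr^{\lambda/2+1}}\Big)^{\lambda+1}
\ge\frac{2^{\lambda+1}}{\lambda+1}>1.\qedhere
\]
\end{proof}

The example is artificial. It marks the limit of what conditions 1 to 3 imply, and does not show that a practical algorithm gains depth this quickly.

\end{document}
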